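# A Pool's Errand: Sharp Regret Lower Bounds for Curated DeFi Lending

Claude

*Autonomous unpublished manuscript*

## Abstract

Curators in decentralized finance (DeFi) set interest rates by moving supply into and out of lending markets. Chitra (2025) argued that this achieves polylogarithmic regret when loans are small and short. We determine the worst-case regret in a single market of that kind: rates equal utilization, supply is posted before each request, and requests that do not fit are rejected. Requests are adversarial, with real sizes at most $\epsilon$ and durations at most $\tau$, and there is a base demand $D_0\ge\epsilon$.

When capacity suffices for all requests, $\tau\to\infty$ and $T/\tau^2\to\infty$, the minimax regret over $T$ steps against the best *static* supply is asymptotic to
$$\frac{s-1}{s+1}\,\epsilon T,\qquad s=\sqrt{1+\frac{\epsilon\tau}{2D_0}},$$
for fixed rates. It is asymptotic to $\epsilon T$ when all demand pays a variable rate. A constant liquidity buffer attains both values without any learning. For fixed rates and sizes on a fixed grid, the regret is $\Theta(\sqrt T)$. Finally, suppose that the capacity above base demand is $\epsilon\tau/\rho\ge4\epsilon$, with $\rho\ge1$ and $T\ge2\tau$. Then the best fixed-rate competitive ratio is $\Theta(\rho^{-1/2})$ with randomization and $\Theta(\rho^{-1})$ without it, against either a static or a clairvoyant benchmark.

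## 1 Introduction

A DeFi lending market quotes an interest rate as a function of utilization, the fraction of supplied assets that is on loan. Supply in a pooled protocol such as Aave is mostly passive. In Morpho and Euler, curators adjust it as demand changes.

Chitra [4] compared the two designs as online learning algorithms for revenue maximization. That paper shows that a pool can lose $\Omega(T)$ revenue relative to prices chosen in hindsight. It also states that curation has $O((\log T)^2)$ regret for small, short loans [4, Claim 5.2]. We ask for the smallest regret that any form of curation can guarantee.

**Supply as Price and Capacity.** Supply has two roles in this model. Lowering it raises the rate on the next loan, but lowering it too far causes that loan to be rejected. A rejection changes the amount of idle liquidity for as long as the loan would have lasted, and so affects later prices and rejections. Two pools with nearly equal supply can therefore behave very differently.

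**Static Pools as Benchmarks.** This sensitivity makes the best static pool a strong benchmark. We construct requests for which one pool is almost always fully utilized, yet has room exactly when a large loan arrives. The pool makes this room by rejecting a short loan of negligible value beforehand. An online curator sees the same short loans but learns nothing about the future from them.

**Related Work.** The closest work is [4], whose single-asset model we use. Baude, Danos and El Khalloufi [2] solve a lender's static allocation problem, and Khan and Cool [11] characterize when withholding supply raises income. Neither studies regret. We know of no earlier matching bounds for the model of [4].

Our benchmark is a form of policy regret [1]. Chawla et al. [3] obtain sublinear regret against finitely many scheduling mechanisms, and Emek et al. [6] give a general "chasing" method for stateful problems. Our grid result follows their approach. Chawla et al. also prove a linear lower bound in continuous time with hidden job lengths. In our lower bounds, every duration is revealed as soon as the request has been processed.

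Hiding a sequence of bits in a threshold is classical [12]. Gupta and Roughgarden [9] used it to rule out no-regret tuning of greedy heuristics. We borrow this device. What is new is realizing it with small loans, against a curator who may admit everything the pool rejects, and at a cost low enough to give exact constants.

For reusable resources, logarithmic competitive factors are known when durations are seen before admission and capacities are large [5]. Constant factors are known when durations come from a fixed distribution [8]. A curator must post supply before seeing an adversarial duration, which leads to a square root.

**This Paper.** We first give two short examples. They show that the polylogarithmic bound of [4] fails once rejected loans earn nothing, and that real loan sizes force linear regret even with durations of at most three. We then find the leading constant of the minimax regret for large $\tau$ and $T\gg\tau^2$, assuming ample capacity (Claims 4.1 and 4.2). Claim 4.3 treats sizes of bounded precision, and Claim 4.4 treats scarce capacity.

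The lower bounds apply to the total supply, so they cover any number of competing curators. They are worst-case statements against a pool chosen in hindsight. They do not say that deployed pools outperform curators.

**Notation.**

- $[k]=\{1,\dots,k\}$.
- Constants in $O$, $\Omega$ and $\Theta$ are absolute, unless we say that parameters are held fixed.
- $o_\eta(1)$ denotes a term that vanishes as $\eta\to0$ with everything else fixed.

## 2 Background on Online Learning

**Regret and Competitive Ratios.** Let $R(\mathcal A,\sigma)$ be the revenue of an online algorithm $\mathcal A$ on a request sequence $\sigma$. Let $R(S,\sigma)$ be the revenue of a pool with constant supply $S$, run separately on the same sequence. The minimax regret and the competitive ratio are
$$\mathsf{Regret}^\star(T)=\inf_{\mathcal A}\sup_\sigma\Big(\sup_S R(S,\sigma)-\mathbf E\,R(\mathcal A,\sigma)\Big),\qquad \mathsf{CR}(\mathcal A,T)=\inf_{\sigma\neq\emptyset}\frac{\mathbf E\,R(\mathcal A,\sigma)}{\sup_S R(S,\sigma)}.$$
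Algorithms may be randomized, and $\sigma$ does not depend on their random choices. The minimax dynamic regret $\mathsf{DRegret}^\star(T)$ replaces the pool by a clairvoyant curator who knows $\sigma$. We have $0\le\mathsf{Regret}^\star\le\mathsf{DRegret}^\star$.

For lower bounds we draw $\sigma$ at random and exhibit a pool, depending on $\sigma$, that beats every online algorithm in expectation.

**Known Bounds.** We use one external result [7, 10]. Consider $K\ge2$ experts with obliviously chosen rewards in $[0,1]$, all revealed after each step. For any $c\ge1$, there is a randomized algorithm whose expected regret, plus $c$ times its expected number of switches between experts, is $O(\sqrt{cT\log K})$.

**Threshold Encoding.** Given $\eta>0$ and finitely many bits $B_1,B_2,\dots$, define
$$\xi=\eta\sum_jB_j2^{-j},\qquad z_i=\eta\Big(2^{-i}+\sum_{j<i}B_j2^{-j}\Big).$$
These numbers lie in $[0,\eta)$, and $z_i$ depends only on the bits before $B_i$. Since $\sum_{j>i}B_j2^{-j}<2^{-i}$,
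$$z_i\le\xi\iff B_i=1.\tag{1}$$

## 3 Lending Protocols with a Single Borrowable Asset

### 3.1 Model

**Demand.** There is a permanent base demand $D_0>0$. A request at step $t$ has size $\ell_t\in(0,\epsilon]$ and duration $\tau_t\in[\tau]$. It is *active* at steps $t,\dots,t+\tau_t-1$, and its *value* is $\ell_t\tau_t$. As in [4], each step holds at most one event: all arrival times $t$ and repayment times $t+\tau_t$ are distinct elements of $[T]$.

**Supply.** Let $D_t^-$ be $D_0$ plus the sizes of the loans admitted before $t$ and active at $t$. The curator knows the sizes and durations of all earlier requests, including rejected ones, and posts a supply $S_t\in[D_t^-,S_{\max}]$. We call $b_t=S_t-D_t^-$ the *buffer*.

A request at step $t$ is admitted exactly when $\ell_t\le b_t$. Let $D_t$ be the resulting demand. The rate is $p_t=D_t/S_t$, where the slope $\kappa$ of [4] is normalized to one. A static pool uses $S_t=S\in[D_0,S_{\max}]$ throughout.

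**Fixed Interest Pricing.** An admitted loan pays $p_t\ell_t\tau_t$. The *shortfall* of a policy is the total value of all requests minus its revenue. A request contributes
$$\ell_t\tau_t\ \text{ if rejected},\qquad \ell_t\tau_t\,\frac{b_t-\ell_t}{D_t^-+b_t}\ \text{ if admitted}.\tag{2}$$
The second expression increases with $b_t$.

**Variable Interest Pricing.** All demand, including the base, pays the current rate, so revenue is $\sum_tp_tD_t$. Let $r_t$ be the total size of the rejected requests that are active at $t$. The sum $D_t+r_t$ does not depend on the policy. The shortfall at step $t$ is
$$D_t+r_t-p_tD_t=r_t+\frac{D_t(S_t-D_t)}{S_t}.\tag{3}$$
Note that $\sum_tr_t$ is the total value of the rejected requests.

Under either pricing rule, regret is the curator's shortfall minus the best pool's.

### 3.2 Examples

Both examples use fixed rates, $\epsilon\le D_0$ and $S_{\max}\ge D_0+2\epsilon$.

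**Example 1: Two loan sizes force $\Omega(\sqrt T)$ regret.** Fix $D_0$ and sizes $0<x<y\le\epsilon$. At each odd step before $T$, a request of duration one arrives. Its size is independently $y$ with probability $q$, and $x$ otherwise. Put $p=(D_0+x)/(D_0+y)$ and choose $q\in(0,1)$ so that
$$(1-q)x=(1-q)px+qy.$$

The pools $D_0+x$ and $D_0+y$ then have equal expected revenue per request. No supply does better, since a supply below $D_0+x$ earns nothing and any other can be lowered to one of these two without changing admissions. The difference $Z$ between their total revenues is a sum of $\lfloor T/2\rfloor$ i.i.d. centered, nondegenerate variables. Every algorithm therefore has expected regret at least $\frac12\mathbf E|Z|$, which is $\Omega(\sqrt T)$ by the central limit theorem.

These loans never overlap, so our regret coincides here with ordinary external regret.

**Example 2: Duration three forces $\Omega(T)$ regret.** Let $a=\epsilon/10$, $S_0=D_0+\epsilon$ and $q=a/S_0\le1/20$. Draw independent bits with $\mathbf{Prob}[B_i=0]=q$. Round $i$ has seven steps and three requests:

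| Request | Arrival step | Duration | Size |
|---|---|---|---|
| Filler | 1 | 2 | $9a$ |
| Probe | 2 | 3 | $a+z_i$ |
| Test | 4 | 3 | $9a$ if $B_i=1$, and $10a$ if $B_i=0$ |

The pool $S_0+\xi$ admits the filler and has $a+\xi$ left. By (1), it admits the probe exactly when $B_i=1$. In both cases it admits the test, leaving less than $\eta$ idle. Its expected shortfall per round is at most
$$18a\cdot\frac a{S_0}+q\cdot3a+o_\eta(1)=\frac{21a^2}{S_0}+o_\eta(1).$$

The curator's buffer at step 4 is independent of $B_i$. If it is below $10a$, the expected shortfall is at least $30aq=30a^2/S_0$. Otherwise, by (2), it is at least
$$(1-q)\frac{27a^2}{S_0+a+\eta}\ge\frac{24.4\,a^2}{S_0}-o_\eta(1).$$
Hence, for a small enough $\eta$ that does not depend on $T$, every algorithm has expected regret at least
$$\frac{3\epsilon^2}{100(D_0+\epsilon)}\Big\lfloor\frac T7\Big\rfloor.\tag{4}$$

## 4 Main Results

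### 4.1 Assumptions

**Small Loans.** We assume throughout that $\epsilon\le D_0$.

**Capacity.** Write $H=S_{\max}-D_0$ and $\rho=\epsilon\tau/H$. We always have $D_t^-+\epsilon\le D_0+\epsilon\tau$. So when $\rho\le1$, the *constant buffer rule* $b_t=\epsilon$ is feasible and admits every request.

**Comparison with the Assumptions of [4].** Our instances have bounded supply and a minimum demand [4, Assumptions 5.1 and 5.2]. They surely satisfy the bounded increment condition with $\Delta=2\epsilon$, and the reset condition with parameter $\epsilon\tau/S_{\max}$ [4, Assumptions 5.3 and 5.4]. Assumption 5.5 of [4] asks for low-cost curators and a minimum revenue. It can be met by taking small linear costs and letting the base demand pay a fixed coupon, which cancels in the regret.

Fixed-rate regret is at most $\epsilon\tau T$. An $O((\log T)^2)$ bound with failure probability $O(1/T)$ would therefore also hold in expectation. Either example thus contradicts [4, Claim 5.2], provided the admission constraint of [4, §3.2] is enforced. The proof given there applies a regret bound for strongly convex losses to a loss of the form $-c/S$, which is concave. It also omits the revenue lost to rejection.

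### 4.2 Ample Capacity

**Fixed Interest Rate.** Define
$$\theta=\frac{\epsilon\tau}{2D_0},\qquad s=\sqrt{1+\theta},\qquad\varphi=\frac{s-1}{s+1}=\frac{\theta}{(s+1)^2}.$$

**Claim 4.1.** *Suppose that rates are fixed and $\rho\le1$. For an absolute constant $C$,*
$$\Big(1-C\big(\tau^{-1/4}+\tau^2/T\big)\Big)\varphi\epsilon T\le\mathsf{Regret}^\star(T)\le\varphi\epsilon T.$$
*The constant buffer rule achieves the upper bound, and its dynamic regret is at most $\theta\epsilon T/4$.*

The proof is in Appendix A. Using (4) for bounded $\tau$, we obtain
$$\mathsf{Regret}^\star(T)=\Theta\Big(\frac{\epsilon^2\tau\,T}{D_0+\epsilon\tau}\Big)$$
whenever $\rho\le1$, $\tau\ge3$ and $T/\tau^2$ exceeds an absolute constant. For $\epsilon\tau=\Theta(D_0)$ this is $\Theta(\Delta T)$. So the path length term $\Delta T$ behind the dynamic bound of [4, Claim 5.3] is necessary even for static regret.

If $\tau\to\infty$, $T/\tau^2\to\infty$ and $\theta\to0$, then $\mathsf{Regret}^\star$ and $\mathsf{DRegret}^\star$ are both asymptotic to $\epsilon^2\tau T/(8D_0)$. In this small-loan regime, a static pool is as hard to compete with as a clairvoyant curator, down to the leading constant.

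**Variable Interest Rate.** We prove the following in Appendix B.

**Claim 4.2.** *Suppose that rates are variable and $\rho\le1$. For an absolute constant $C$,*
$$\Big(1-C\big(\tau^{-1/2}+\tau^{3/2}/T\big)\Big)\epsilon T\le\mathsf{Regret}^\star(T)\le\mathsf{DRegret}^\star(T)\le\epsilon T.$$
*The constant buffer rule achieves the upper bound.*

**Bounded Precision.** The linear lower bounds use loan sizes whose number of digits grows with $T$. Appendix C shows that, for fixed rates, this is necessary.

**Claim 4.3.** *Suppose that rates are fixed, $\rho\le1$, and all sizes are multiples of $\epsilon/M$ for an integer $M\ge2$. Then*
$$\mathsf{Regret}^\star(T)=O\big(\epsilon\tau\sqrt{\tau T\log(M\tau)}\big).$$
*With all parameters other than $T$ held fixed, $\mathsf{Regret}^\star(T)=\Theta(\sqrt T)$.*

Now fix $\epsilon$, $D_0$ and $\tau\ge3$, and let $M=10\cdot2^b$ vary with $T$. Example 2 uses one more binary digit in each round, so it can run for $b-O(1)$ rounds on this grid. For these grids, sublinear regret is therefore possible if and only if $\log M=o(T)$.

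### 4.3 Scarce Capacity

When $\rho$ is large, the gap to the best pool becomes multiplicative.

**Claim 4.4.** *Suppose that rates are fixed, $H\ge4\epsilon$, $\rho\ge1$ and $T\ge2\tau$. Then*
$$\frac1{196\sqrt\rho}\le\sup_{\mathcal A\text{ randomized}}\mathsf{CR}(\mathcal A,T)\le\frac9{\sqrt\rho},\qquad \frac1{194\rho}\le\sup_{\mathcal A\text{ deterministic}}\mathsf{CR}(\mathcal A,T)\le\frac{18}\rho.$$
*The same bounds hold when the benchmark is a clairvoyant curator.*

The proof is in Appendix D. Take $\tau=\lfloor T/2\rfloor$ and fix $\epsilon/H$, however small. Then every curator, on some sequence, earns only an $O(T^{-1/2})$ fraction of the best pool's revenue. For deterministic curators the fraction is $O(1/T)$. This complements [4, Example 2], where a poorly sized pool earns an $O(1/T)$ fraction of the optimum.

## 5 Conclusions and Future Directions

With ample capacity and adversarial real-valued requests, a constant buffer is asymptotically minimax optimal for large $\tau$ and $T\gg\tau^2$. Under fixed rates, restricting sizes to a grid lowers the regret to order $\sqrt T$ and no further. A logarithmic guarantee therefore needs a weaker benchmark or more structure than small, short loans.

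We have not determined the joint dependence on $M$ and $\tau$ in Claim 4.3. It would also be useful to find the constants for kinked rate curves and to allow demand that responds to rates.

## References

1. R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
2. B. Baude, V. Danos and H. El Khalloufi. Capital allocation on decentralized lending platforms. arXiv:2608.24206, 2026.
3. S. Chawla, N. Devanur, J. Kulkarni and R. Niazadeh. Truth and regret in online scheduling. arXiv:1703.00484, 2017.
4. T. Chitra. A curationary tale: logarithmic regret in DeFi lending via dynamic pricing. arXiv:2503.18237, 2025.
5. F. Ekbatani, Y. Feng, I. Kash and R. Niazadeh. Online job assignment. arXiv:2506.06893, 2025.
6. Y. Emek, R. Lavi, R. Niazadeh and Y. Shi. Stateful posted pricing with vanishing regret via dynamic deterministic Markov decision processes. NeurIPS, 2020.
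7. S. Geulen, B. Vöcking and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.
8. V. Goyal, G. Iyengar and R. Udwani. Asymptotically optimal competitive ratio for online allocation of reusable resources. arXiv:2002.02430, 2020.
9. R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. SIAM Journal on Computing, 2017.
10. A. Kalai and S. Vempala. Efficient algorithms for online decision problems. Journal of Computer and System Sciences, 2005.
11. A. Khan and C. Cool. Depositing more should not earn less: supplier income monotonicity and rate curve design in pooled lending markets. arXiv:2610.36899, 2026.
12. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning, 1988.

## A Proof of Claim 4.1

**Upper Bound.** Let $D_t^-$ refer to the constant buffer rule, which admits everything. There are at most $T/2$ requests, and by (2) each contributes at most $\tau\epsilon^2/(4D_0)$ to the shortfall. This gives the dynamic bound $\theta\epsilon T/4$.

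Fix a pool $S$ and let $Q$ be the set of requests it admits. For $t\in Q$, the pool's rate exceeds the curator's by at most
$$\min\Big(1,\frac{D_t^-+\ell_t}S\Big)-\frac{D_t^-+\ell_t}{D_t^-+\epsilon}\le\frac{\epsilon-\ell_t}S.$$
Indeed, the left side is nonpositive if $S\ge D_t^-+\epsilon$. Otherwise it is at most $(\epsilon-\ell_t)/(D_t^-+\epsilon)\le(\epsilon-\ell_t)/S$.

Write $\sum_Q\ell_t\tau_t=yD_0T$. The pool's active loans never total more than $S-D_0$, so $S\ge(1+y)D_0$. Since $\sum_Q\tau_t\le\tau T/2$, Cauchy–Schwarz gives
$$\sum_Q\ell_t^2\tau_t\ge\frac{2y^2D_0^2T}{\tau}=\frac{\epsilon D_0Ty^2}\theta.$$
The regret against $S$ is therefore at most
$$\frac1S\sum_Q\ell_t\tau_t(\epsilon-\ell_t)\le\epsilon T\,\frac{y-y^2/\theta}{1+y}\le\varphi\epsilon T.$$
The last step uses the identity $\varphi(1+y)-y+y^2/\theta=(y-s+1)^2/\theta$.

**Parameters for the Lower Bound.** By enlarging $C$, we may assume that $\tau$ and $T/\tau^2$ exceed any given absolute constant. Set
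$$\ell=\frac\epsilon{s+1},\qquad d=\epsilon-\ell,\qquad g=\lceil s+1\rceil,\qquad m=\lceil\tau^{3/4}\rceil,\qquad k=m-g,$$
$$L=2m+2,\qquad n=\lfloor\tau/L\rfloor,\qquad h=nL-1,$$
$$S_0=D_0+nm\ell+d,\qquad w=\frac{\ell hd}{S_0},\qquad q=\frac w{\epsilon h}.$$
Since $\epsilon\le D_0$, we have $g=O(\sqrt\tau)$, so $k\ge1$. We also have $d\ge\ell$, $nm\le\tau/2$ and $\tau-L\le h\le\tau$. From $S_0\ge nm\ell$ we get
$$q\le\frac1{nm},\qquad\frac\epsilon{S_0}\le\frac g{nm}\le\frac1n.\tag{5}$$
Take $0<\eta\le\ell$. Then $S_0+\eta\le D_0+\epsilon\tau\le S_{\max}$.

**The Requests.** Divide time into $N=\lfloor T/L\rfloor$ segments of length $L$, leaving any remaining steps empty. Each segment $i\le N-n$ has $m$ *long* requests of duration $h$. The $j$th arrives at step $2j+1$ of the segment and is repaid at step $2j$ of segment $i+n$. Its size is $\ell$ unless modified below.

Call segment $i$ a *test segment* if $n<i\le N-n$. In a test segment, toss independent coins with success probability $q$ at positions $j=1,\dots,k$, stopping at the first success.

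- If there is no success, set $B_i=1$.
- If there is a success, set $B_i=0$. The request at that position has size $\epsilon$, and the last $g$ long requests have size $\ell-d/g>0$.

Set $B_i=1$ in all other segments, and define $\xi$ and $z_i$ as in §2. Each test segment also has a *probe* of size $d+z_i\le\epsilon$, which arrives at step 1 and is repaid at step $L$. All event times are distinct.

Let $e_i(j)$ be the total size of the first $j$ long requests of segment $i$, minus $j\ell$. Then $0\le e_i(j)\le d$ and $e_i(m)=0$. Moreover, $e_i$ vanishes identically if $B_i=1$. The active long requests total $nm\ell$ at the start of a test segment $i$. Just after its $j$th long request, they total
$$nm\ell+e_i(j)-e_{i-n}(j).\tag{6}$$

**The Pool's Shortfall.** We show by induction that the pool $S_0+\xi$ admits every long request. This is clear in the first $n$ segments. At the start of a test segment the pool's buffer is $d+\xi$, so by (1) it admits the probe exactly when $B_i=1$. By (6), admitting the $j$th long request leaves idle supply
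$$\begin{cases}\xi-z_i+e_{i-n}(j)&\text{if }B_i=1,\\ d-e_i(j)+\xi+e_{i-n}(j)&\text{if }B_i=0.\end{cases}$$
Both quantities are nonnegative, which completes the induction. The idle supply is always at most $2d+\eta$, and it is at most $\eta$ if $B_i=B_{i-n}=1$.

Up to $o_\eta(1)$, the pool's shortfall in a test segment has two sources.

- The probe is rejected with probability at most $mq$. The expected cost is at most $mq\epsilon(L-1)\le mw/n$, because $h\ge n(L-1)$.
- With probability at most $2mq\le2/n$, one of $B_i$ and $B_{i-n}$ is zero. The long requests then contribute at most $m\ell h\cdot2d/S_0=2mw$.

The expected shortfall per test segment is thus at most $5mw/n+o_\eta(1)$. Up to $o_\eta(1)$, the first $n$ segments together contribute at most
$$nm\,\ell h\,\frac{nm\ell+d}{S_0}\le nm(nm+1)w\le\tau^2w.$$

**The Curator's Shortfall.** Consider a position $j\le k$ of a test segment with no earlier success in that segment. Its coin is independent of everything the curator has seen. By (6), the curator's demand before this request is at most $D_0+(nm\ell-\ell)+\epsilon=S_0$.

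If the buffer is below $\epsilon$, the conditional expected shortfall on this request is at least $q\epsilon h=w$. Otherwise, by (2) and (5), it is at least
$$(1-q)\frac{\ell hd}{S_0+\epsilon}\ge(1-q)\Big(1-\frac1n\Big)w.$$
Position $j$ is reached without a success with probability $(1-q)^{j-1}$, and $(1-q)^j\ge1-1/n$. Each test segment therefore costs the curator at least $k(1-1/n)^2w\ge(k-2m/n)w$ in expectation.

**Combining the Bounds.** Letting $\eta\to0$ gives
$$\mathsf{Regret}^\star(T)\ge(N-2n)\Big(m-g-\frac{7m}n\Big)w-\tau^2w\ge\frac{Tw}2\Big(1-O\big(\tau^{-1/4}+\tau^2/T\big)\Big).$$
It remains to estimate $w$. We have $\ell\tau=2(s-1)D_0$ and $d=\epsilon s/(s+1)$. Also $D_0+\ell\tau/2=sD_0$, so
$$S_0\le sD_0+\epsilon\le sD_0(1+2g/\tau).$$
Hence
$$w\ge\frac{\ell\tau d}{sD_0}\cdot\frac{1-L/\tau}{1+2g/\tau}=2\varphi\epsilon\big(1-O(\tau^{-1/4})\big),$$
which proves the claim. ∎

## B Proof of Claim 4.2

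The constant buffer rule has $r_t=0$ and $S_t-D_t\le\epsilon$. By (3), its shortfall is at most $\epsilon T$. Every policy has nonnegative shortfall, so the upper bound follows.

**The Requests.** We may assume that $\tau$ and $T/\tau^{3/2}$ are large. For small $\eta>0$, set
$$L=\lfloor\sqrt\tau\rfloor,\qquad n=L-1,\qquad q=\frac1{nL},\qquad a=\epsilon-\eta,\qquad N=\lfloor T/L\rfloor.$$
Divide time into $N$ segments of length $L$. Each segment $i\le N-n$ has one long request of size $a$, repaid at step $L-1$ of segment $i+n$. By default it arrives at step $L$ of segment $i$.

In each test segment $n<i\le N-n$, toss independent coins with success probability $q$ at steps $2,\dots,L-3$, stopping at the first success. If there is a success, the long request arrives at that step instead, and $B_i=0$. In all other cases $B_i=1$. An early request has duration between $nL$ and $L^2\le\tau$.

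Each test segment also has a probe of size $a+z_i$, which arrives at step 1 and is repaid at step $L-2$.

**The Pool's Shortfall.** The pool $D_0+(n+1)a+\xi\le S_{\max}$ starts each test segment with $n$ long loans and buffer $a+\xi$. By (1), it admits the probe exactly when the long request will not be early. It therefore admits every long request.

If $B_i=1$, the idle supply is below $\eta$ until the last three steps, when it is $a+\xi$, $2a+\xi$ and $a+\xi$. The event $B_i=0$ has probability at most $1/n$. On this event, the idle supply and $r_t$ are each at most $\epsilon$ throughout the segment. By (3), the expected shortfall per test segment is at most
$$4\epsilon+2\epsilon L/n+o_\eta(1)\le8\epsilon+o_\eta(1).$$
At most $2\tau$ steps lie outside the test segments, and each contributes at most $L\epsilon$.

**The Curator's Shortfall.** Let $G$ count the steps at which a coin is tossed and fails while $b_t\ge a$. At such a step nothing arrives and $D_t+r_t\ge na$, so $(r_t+a)(D_t+a)\ge na^2$. The shortfall (3) at that step is then at least
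$$r_t+a-\frac{a^2}{D_t+a}\ge\Big(1-\frac1n\Big)(r_t+a).$$
At every other step it is at least $r_t$. The total shortfall is thus at least $(1-1/n)(\sum_tr_t+aG)$.

Each toss is independent of the curator's history. If $b_t<a$, the toss leads to a rejection of conditional expected value at least $q\cdot anL=a$. If $b_t\ge a$, it adds $(1-q)a$ to $aG$ in conditional expectation. Since $(1-q)^{L-4}\ge1-1/n$, the expected total shortfall is at least $(1-1/n)^2(L-4)a$ per test segment.

Letting $\eta\to0$,
$$\mathsf{Regret}^\star(T)\ge(N-2n)\big(L-O(1)\big)\epsilon-2\tau L\epsilon\ge\Big(1-O\big(\tau^{-1/2}+\tau^{3/2}/T\big)\Big)\epsilon T.\qquad∎$$

## C Proof of Claim 4.3

The lower bound is Example 1 with two sizes on the grid.

For the upper bound, cap $S-D_0$ at $\epsilon\tau$ and round it down to a multiple of $\epsilon/M$. This preserves a pool's admissions and does not lower its rates. It therefore suffices to compete with $M\tau+1$ pools. We simulate each of them as an expert, whose reward at each step lies in $[0,\epsilon\tau]$ and depends only on $\sigma$.

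Run the algorithm of §2 with $c=\tau$. At each step, post the smaller of $\epsilon$ and the buffer of the chosen pool. This is feasible, and it admits the current request exactly when that pool does.

Suppose the same pool has been chosen for the last $\tau$ steps, or since the start. Then the curator holds the same loans as that pool and posts no more supply, so it earns at least as much. Each switch thus affects at most $\tau$ steps, at a cost of at most $\epsilon\tau$ each. Scaling the bound of §2 by $\epsilon\tau$ gives the claim. ∎

## D Proof of Claim 4.4

We prove the impossibility results against static pools and the guarantees against a clairvoyant curator. This covers both benchmarks.

**The Requests.** A single request shows that $\mathsf{CR}\le1$, so for the impossibility results we may assume $\rho\ge16$. Let $k=\lfloor H/\epsilon\rfloor$, let $r\in\{2,\lceil\sqrt\rho\rceil\}$, and put $P=k(r+2)$. Then
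$$P/\tau\le(r+2)/\rho\le1/2.$$
Let $a=\epsilon-\eta$, where $\eta>0$ is small enough that $(k+1)a>H$ and $(1-\eta/D_0)a\ge0.9\epsilon$.

Fillers of size $a$ arrive at steps $1,\dots,k$. They are followed by $k$ blocks of $r+1$ steps, ending at step $P$. The first step of block $i$ repays filler $i$. The other steps bring *candidates* of sizes
$$a+\eta(r-j)r^{-i},\qquad j=1,\dots,r.$$
Each candidate is either *short*, with duration $P$, or *long*, with duration $\tau$. Short candidates are repaid in $(P,2P]$ and long ones in $(2P,2\tau]$, so all event times are distinct.

**The Pool's Revenue.** Let $J_i$ be the position of the first long candidate in block $i$, or $r$ if there is none. Consider the pool
$$S=D_0+ka+\eta\sum_{i=1}^k(r-J_i)r^{-i}\le S_{\max}.$$
By induction, it admits exactly candidate $J_i$ from block $i$. Indeed, after filler $i$ is repaid its buffer is
$$a+\eta\sum_{i'\ge i}(r-J_{i'})r^{-i'}\in\big[a+\eta(r-J_i)r^{-i},\ a+\eta(r-J_i+1)r^{-i}\big).$$
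It therefore rejects the candidates before $J_i$ and admits candidate $J_i$. Less than $\eta<a$ remains idle, so it rejects the rest. If $Y$ blocks contain a long candidate, the pool earns at least $0.9\epsilon\tau Y$.

**The Curator's Revenue.** No candidate is repaid by step $P$, so any curator admits at most $k$ of them. If $Z$ of these are long, it earns at most $2k\epsilon P+\epsilon\tau Z$.

Against a randomized curator, take $r=\lceil\sqrt\rho\rceil$ and make each candidate long independently with probability $1/r$. Sizes are deterministic, so whether a candidate is admitted is independent of its duration. Hence $\mathbf EZ\le k/r$, while $\mathbf EY\ge(1-1/e)k$. The pool earns at least $k\epsilon\tau/2$ in expectation, and
$$\mathsf{CR}\le\frac{4P}\tau+\frac2r\le\frac9{\sqrt\rho}.$$

Against a deterministic curator, take $r=2$ and make each candidate long exactly when the curator would reject it. Simulating the curator defines this sequence in advance. Then $Z=0$. At most $k/2$ blocks have both candidates admitted, so $Y\ge k/2$. Thus
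$$\mathsf{CR}\le\frac{8k^2\epsilon}{0.45\,k\epsilon\tau}\le\frac{18}\rho.$$

**A Matching Algorithm.** Now let $\rho\ge1$ and $m\in\{1,\lceil\sqrt\rho\rceil\}$. Divide time into blocks of $m$ steps, padding the last with empty steps. A block starting at $t$ is *open* if $D_t^-+\epsilon\le S_{\max}$, and *closed* otherwise. In each open block, post buffer $\epsilon$ at one uniformly random step. Post buffer zero at all other times. For $m=1$ the algorithm is deterministic.

Let $W=\sum_t(D_t-D_0)$ be the total value admitted. Every rate is at least $D_0/(D_0+\epsilon)\ge1/2$, so the revenue $R$ is at least $W/2$. Let $V_{\rm open}$ be the total value of requests arriving in open blocks. Whether a block is open is determined before its random step is drawn, so
$$\mathbf EV_{\rm open}=m\,\mathbf EW.\tag{7}$$

Put $K=H/\epsilon=\tau/\rho\ge4$ and $j_0=\lfloor K/4\rfloor\ge K/8$. Since $m\le2\rho$, we have $mj_0\le\tau/2$. At the start of a closed block, the active admitted loans total more than $H-\epsilon$. Each block admits at most $\epsilon$, so at least $j_0$ blocks precede it. Throughout the last $j_0$ of them,
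$$D_t-D_0\ge H-\epsilon-j_0\epsilon\ge H/2.$$
These steps contribute at least $mKH/16$ to $W$.

Partition time into windows of $\tau$ steps, and let $\beta$ be the number of windows in which a closed block starts. Choose one such block in each of these windows. Its $j_0$ preceding blocks lie in that window and the previous one, so no step is counted more than twice. Therefore
$$W\ge\beta mKH/32.\tag{8}$$

The requests in blocks that start in a given window are active only within an interval of $3\tau$ steps. Any policy can thus admit at most $3\tau H$ of their value. By (8), the clairvoyant revenue $R^\star$ satisfies
$$R^\star\le V_{\rm open}+3\tau H\beta\le V_{\rm open}+\frac{96\rho}mW.$$
Taking expectations and using (7) gives $R^\star\le2(m+96\rho/m)\,\mathbf ER$. The factor is at most $196\sqrt\rho$ for $m=\lceil\sqrt\rho\rceil$, and at most $194\rho$ for $m=1$. ∎
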